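\documentclass{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal T}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{Sharp error estimates and adaptive convergence rates for
$L^2$-regularized distributed hyperbolic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze continuous piecewise linear space-time finite elements for
distributed tracking-type control of the wave equation in $d\le3$ space
dimensions, with an $L^2$ regularization parameter $\varrho$ tied to the
mesh size $h$. For $\varrho=h^4$ and quasi-uniform meshes, Langer,
L\"oscher, Steinbach and Yang bounded the distance between the computed
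state and the target by $O(h^2)$, assuming two regularization error
estimates which do not hold in general. We prove an estimate that needs no
such hypothesis. It holds on all shape regular meshes, with variable
regularization, and with or without mass lumping. For $H^2$ targets that
vanish on the lateral boundary and at $t=0$, the order on quasi-uniform
meshes is two if the initial velocity of the target is zero, and exactly
$3/2$ otherwise. We then study the adaptive mass-lumped method with the
local choice $\varrho=h_\tau^4$, bisection, and maximum marking with an
arbitrary parameter. It converges for every $L^2$ target. The smallest
error attained before a mesh with $N$ elements is reached is
$O(N^{-2/(d+1)})$ for all of the above $H^2$ targets, and $O(N^{-1/(2d)})$
for piecewise smooth targets with jumps. For targets in $L^r$, $r>2$, this
error reproduces every rate $N^{-s}$, $s<3/(2d)$, of best finite element
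approximation on bisection meshes, up to a factor $(\ln N)^{1/2}$.
\end{abstract}

\noindent\textbf{Keywords:} hyperbolic optimal control, space-time finite
elements, variable regularization, mass lumping, adaptivity.\\
\textbf{MSC:} 49J20, 35L05, 65M60, 65M15, 65M50.

\section{Introduction}

Let $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, be a bounded polytopal
Lipschitz domain, and let $Q=\Omega\times(0,T)$ have the lateral boundary
$\Sigma$, the bottom $\Sigma_0$, and the top $\Sigma_T$. For a target
$y_d\in L^2(Q)$, the optimal control problem of this paper is to minimize
\begin{equation}\label{cost}
 \tfrac12\|y-y_d\|_{L^2(Q)}^2+\tfrac12\|\varrho^{1/2}u\|_{L^2(Q)}^2
\end{equation}
subject to
\begin{equation}\label{wave}
 \Box y:=\partial_{tt}y-\Delta_xy=u\ \text{ in }Q,\qquad
 y=0\ \text{ on }\Sigma,\qquad y=\partial_ty=0\ \text{ on }\Sigma_0 ;
\end{equation}
see \cite{Lions,Tro} for the general theory. If the computed state is to
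come as close to $y_d$ as the mesh permits, the parameter $\varrho>0$ must
decrease with the mesh size $h$.

For elliptic state equations, the regularization error was analyzed in
\cite{NS}. The choice $\varrho=h^4$ on quasi-uniform meshes was justified in
\cite{LLSY23}, and with mass lumping in \cite{LLSYlump}. Locally varying
parameters were studied in \cite{LLSYvar,PP}. For the wave equation with
energy regularization, we refer to \cite{LS} and to the abstract framework
of \cite{LLSY25}.

The closest work is that of Langer, L\"oscher, Steinbach and Yang
\cite{LLSY}, who discretize \eqref{cost}--\eqref{wave} by linear elements on
unstructured space-time meshes. Their Theorem~1 states that the finite
element state $y_h$ satisfies
\begin{equation}\label{old}
 \|y_h-y_d\|_{L^2(Q)}\le c\,h^2|y_d|_{H^2(Q)}
\end{equation}
on quasi-uniform meshes, for $\varrho=h^4$ and for $y_d\in H^2(Q)$ vanishing
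on $\Sigma\cup\Sigma_0$. The proof uses two $H^1$ estimates for the
continuous optimality system. These are assumed in
\cite[Proposition~1]{LLSY}, where it is also pointed out that they fail in
general. The adaptive computations with $L^2$ regularization in \cite{LLSY}
use mass lumping, the local parameter $\varrho|_\tau=h_\tau^4$, and maximum
marking with the indicators $\|y_h-y_d\|_{L^2(\tau)}$. To our knowledge, no
error analysis of this method has been given.

We remove the hypothesis, determine when \eqref{old} is true, and extend the
theory to the adaptive method.
\begin{itemize}
\item Theorem~\ref{thm:apriori} bounds the error and the control cost for
every $y_d\in L^2(Q)$ on every shape regular mesh, with
$\varrho|_\tau\simeq h_\tau^4$ and with or without lumping. It yields
\eqref{old} under the sole additional condition $\partial_ty_d=0$ on
$\Sigma_0$.
\item Theorem~\ref{thm:sharp} shows that this condition is necessary. If it
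is violated, the order on quasi-uniform meshes is exactly $3/2$. Among the
constant parameters $\varrho\le h^4$, second order is then obtained if and
only if $\varrho=O(h^{9/2})$.
\item Theorems~\ref{thm:count} and~\ref{thm:rates} concern the adaptive
mass-lumped method with bisection and any marking parameter. It converges
for all $y_d\in L^2(Q)$. For all targets admitted in \eqref{old}, its best
iterate has the error $O(N^{-2/(d+1)})$, where $N$ is the number of
elements. This is the rate that corresponds to $h^2$. For piecewise smooth
targets with jumps the rate is $N^{-1/(2d)}$. For $y_d\in L^r(Q)$, $r>2$,
every best approximation rate $N^{-s}$ with $s<3/(2d)$ is attained up to
$(\ln N)^{1/2}$.
\item Theorem~\ref{thm:solver} shows that suitable bisection meshes give
these rates without the logarithm, and with linear solver cost.
\end{itemize}

Maximum marking goes back to \cite{BV}. Its plain convergence is covered by
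\cite{MSV}. For the Poisson equation, optimality was proved for a modified
strategy in \cite{DKS}, and rate optimality of maximum marking was recently
obtained by Li \cite{Li}. These optimality proofs rest on Galerkin
orthogonality. Here the minimized functional changes with the mesh, so this
tool is not available. Moreover, the local errors are polluted by distant
elements. In \cite{DS}, the pollution of $L^2$ errors is controlled by
enforcing a mild mesh grading. We leave the meshes unchanged and use the
largest indicator to cut off the influence of coarse elements. The
exponential weights in this argument are borrowed from the stability
analysis of the $L^2$ projection \cite{CT,BY}. Counting the cubes on which
a local error exceeds a threshold is a classical device of nonlinear
approximation \cite{BS,BDDP}.

Section~\ref{sec:prelim} specifies the discretization and the targets.
Section~\ref{sec:fem} contains the a priori estimates, and
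Section~\ref{sec:adapt} the analysis of the adaptive method.
Section~\ref{sec:solvers} deals with the iterative solution, and
Section~\ref{sec:concl} lists the questions that remain open.

\section{Preliminaries and specifications}\label{sec:prelim}

Put $n=d+1$, $\Gamma_Y=\overline\Sigma\cup\overline\Sigma_0$, and
$\Gamma_P=\overline\Sigma\cup\overline\Sigma_T$. Let $Y$ and $P$ consist of
the functions in $H^1(Q)$ that vanish on $\Gamma_Y$ and $\Gamma_P$,
respectively. We write $\|\cdot\|_U$ and $\langle\cdot,\cdot\rangle_U$ for
the norm and the inner product of $L^2(U)$, and omit $U$ if $U=Q$. The
space-time gradient is $\nabla$. The form
$b(v,q)=-\langle\partial_tv,\partial_tq\rangle+\langle\nabla_xv,\nabla_xq\rangle$
satisfies
\begin{equation}\label{green}
 b(v,q)=\langle\Box v,q\rangle+\langle\partial_tv,q\rangle_{\Sigma_0}
 \qquad\text{for }v\in Y\cap H^2(Q),\ q\in P .
\end{equation}

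\subsection{The discrete optimality system}

A mesh $\T$ is a conforming decomposition of $\overline Q$ into closed
simplices $\tau$. We set $h_\tau=|\tau|^{1/n}$ and $h=\max_\tau h_\tau$, and
assume shape regularity, $\operatorname{diam}\tau\le c_\T h_\tau$. Then
every element meets a bounded number of other elements, and there is a
$\gamma\ge2$ with $h_\tau\le\gamma h_{\tau'}$ whenever
$\tau\cap\tau'\ne\emptyset$. Let $\omega_\tau$ be the union of the elements
meeting $\tau$, and $\widetilde\omega_\tau$ the union of those meeting
$\omega_\tau$. All points of $\widetilde\omega_\tau$ lie within the distance
$c_*h_\tau$ of any point of $\tau$, where $c_*=c_\T(1+\gamma+\gamma^2)$.

Let $Y_h=Y(\T)\subset Y$ and $P_h\subset P$ be the spaces of continuous
piecewise linear functions. The regularization is represented by a form
$a=\sum_\tau a_\tau$ on $P_h$. Each $a_\tau$ is symmetric and bilinear,
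depends only on the restrictions to $\tau$, and satisfies
\begin{equation}\label{A}
 c_a^{-1}h_\tau^{-4}\|q\|_\tau^2\le a_\tau(q,q)\le c_ah_\tau^{-4}\|q\|_\tau^2 .
\end{equation}
The main examples are the \emph{consistent} and the \emph{lumped} form,
\begin{equation}\label{forms}
 a_\tau(p,q)=\varrho_\tau^{-1}\langle p,q\rangle_\tau,\qquad
 a_\tau(p,q)=\varrho_\tau^{-1}\frac{|\tau|}{n+1}
 \sum_{\xi\text{ vertex of }\tau}p(\xi)q(\xi),
\end{equation}
with $\varrho_\tau=h_\tau^4$, or with $\varrho_\tau=h^4$ on quasi-uniform
meshes. The scheme of \cite{LLSY} determines $(p_h,y_h)\in P_h\times Y_h$ by
\begin{equation}\label{scheme}
 \begin{aligned}
 a(p_h,q)+b(y_h,q)&=0&&\text{for all }q\in P_h,\\
 -b(z,p_h)+\langle y_h,z\rangle&=\langle y_d,z\rangle&&\text{for all }z\in Y_h .
 \end{aligned}
\end{equation}
Testing with $(p_h,y_h)$ shows unique solvability. For the consistent form,
$a(p_h,p_h)=\|\varrho^{1/2}u_h\|^2$ is the cost of the control
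$u_h=-\varrho^{-1}p_h$.

Constants $c$ depend only on $Q$, $c_\T$ and $c_a$. From
Section~\ref{sec:adapt} on, they may also depend on the initial mesh and the
marking parameter. Constants $C$ may in addition depend on the target and on
the exponents in the assumptions made on it.

Let $b_\tau$ be the contribution of $\tau$ to $b$. The inverse inequality
gives
\begin{equation}\label{inv}
 |b_\tau(v,q)|\le c\,h_\tau^{-2}\|v\|_\tau\|q\|_\tau
 \qquad\text{for affine }v,q .
\end{equation}
For $z\in Y_h$ we define
\[
 J_\tau(z)^2=h_\tau^3\sum_{F}\|[\nabla z]\|_F^2 .
\]
The sum runs over the facets of $\tau$ that are not contained in $\Gamma_P$.
Here $[\nabla z]$ is the jump across an interior facet, and
$[\nabla z]=\nabla z$ on $\Sigma_0$. Elementwise integration by parts and
$\|q\|_F\le ch_\tau^{-1/2}\|q\|_\tau$ yield
\begin{equation}\label{jump}
 |b(z,q)|\le c\sum_\tau J_\tau(z)\,h_\tau^{-2}\|q\|_\tau
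 \qquad\text{for }z\in Y_h,\ q\in P_h .
\end{equation}

\subsection{Local approximation of the target}

For $m\ge0$, let $\D_m$ be the set of closed dyadic cubes of side $2^{-m}$
in $\mathbb R^n$ that meet $\overline Q$. Let $I^*$ be the closed cube
concentric with $I$ and three times as wide. For $v\in L^2(Q)$ we set
\[
 E(v,I)=\begin{cases}
 \min_{\pi\text{ affine}}\|v-\pi\|_{I^*\cap Q}&\text{if }I^*\cap\Gamma_Y=\emptyset,\\
 \|v\|_{I^*\cap Q}&\text{otherwise,}
 \end{cases}
\]
and
\[
 E_m(v)^2=\sum_{I\in\D_m}E(v,I)^2,\qquad
 \Lambda(v,\eps)=\#\Big\{I\in\bigcup_{m\ge0}\D_m: E(v,I)\ge\eps\Big\}.
\]
These quantities do not depend on a mesh. Both $E(\cdot,I)$ and $E_m$ are
seminorms, $E_m(v)^2\le3^n\|v\|^2$, and $\Lambda(v,\eps)=0$ for
$\eps>\|v\|$. To a rate $s>0$ we always associate the exponent $\nu$ given by
\[
 1/\nu=s+1/2 .
\]

We call $y_d$ \emph{piecewise smooth} if it is bounded and if, for some
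finite union $Z$ of Lipschitz images of $[0,1]^d$, it belongs to
$C^2(Q\setminus Z)$ with bounded second derivatives. The three test targets
in \cite[Section~5]{LLSY} are of the following types:
\begin{itemize}
\item[(T1)] $y_d\in Y\cap H^2(Q)$;
\item[(T2)] $y_d\in Y\cap W^{1,\infty}(Q)$ is piecewise smooth;
\item[(T3)] $y_d$ is piecewise smooth, possibly with jumps and nonzero
boundary values.
\end{itemize}

\begin{lemma}\label{lem:cubes}
\begin{itemize}
\item[(i)] For $v\in Y\cap W^{1,\infty}(Q)$ and $I\in\D_m$,
\begin{equation}\label{lip}
 E(v,I)\le c\,2^{-m(1+n/2)}\|\nabla v\|_{L^\infty(I^*\cap Q)} .
\end{equation}
\item[(ii)] For $v\in L^2(Q)$ and $\eps>0$, we have $\Lambda(v,\eps)<\infty$,
and $E_m(v)\to0$ as $m\to\infty$.
\item[(iii)] For {\rm(T1)} and {\rm(T2)}, $E_m(y_d)\le C2^{-3m/2}$ and
$\Lambda(y_d,\eps)\le C\eps^{-\nu}$ with $s=2/n$. For {\rm(T3)},
$E_m(y_d)\le C2^{-m/2}$ and $\Lambda(y_d,\eps)\le C\eps^{-\nu}$ with
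$s=1/(2d)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The zero extension of $v$ is Lipschitz continuous on the convex set
$I^*\cap\{t\le T\}$, with the constant $\|\nabla v\|_{L^\infty(I^*\cap Q)}$.
It has a zero in this set if $I^*$ meets $\Gamma_Y$. Otherwise we take a
constant for $\pi$.

(ii) The first claim follows from $E(v,I)\le\|v\|_{I^*\cap Q}$ and the
absolute continuity of the integral. The second holds on $C_0^\infty(Q)$ by
\eqref{lip}, and on $L^2(Q)$ by density.

(iii) Put $Z=\emptyset$ for (T1). Call $I$ singular if $I^*$ meets
$Z\cup\Gamma_Y$, and regular otherwise. There are $O(2^{mn})$ regular and
$O(2^{md})$ singular cubes in $\D_m$. For a regular cube, $I^*\cap Q$ is a
box with sides between $2^{-m}$ and $3\cdot2^{-m}$. By the Bramble--Hilbert
lemma, the regular cubes contribute at most $C2^{-4m}$ to $E_m(y_d)^2$.

The singular cubes contribute at most $C2^{-m}$ for (T3), since $y_d$ is
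bounded, and at most $C2^{-3m}$ for (T2), by \eqref{lip}. For (T1) the bound
is also $C2^{-3m}$. Indeed, on the strips
$U_\delta=\{\xi\in Q:\dist(\xi,\Gamma_Y)\le\delta\}$ we have the standard
inequalities
\[
 \|y_d\|_{U_\delta}\le c\,\delta\|\nabla y_d\|_{U_{c\delta}}
 \le c\,\delta^{3/2}\|y_d\|_{H^2(Q)} ,
\]
which we apply with $\delta=3\sqrt n\,2^{-m}$.

Now consider a family that has at most $C2^{m\alpha_1}$ cubes in $\D_m$,
with contribution at most $C2^{-2m\alpha_2}$. The number of its cubes with
$E(y_d,I)\ge\eps$ is at most
\[
 C\sum_{m\ge0}\min\{2^{m\alpha_1},\eps^{-2}2^{-2m\alpha_2}\}\le C\eps^{-\nu}
 \qquad\text{with }s=\alpha_2/\alpha_1 .
\]
The ratios that occur are $2/n$, $3/(2d)$ and $1/(2d)$. For $d\le3$ they
satisfy $1/(2d)\le2/n\le3/(2d)$. Since $\Lambda$ vanishes for large $\eps$,
the smaller ratio determines the bound in each case.
\end{proof}

To connect the cubes with a mesh, we choose for every vertex
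$\xi\notin\Gamma_Y$ an element $\tau_\xi\ni\xi$. Let $\Pi v\in Y_h$ take at
$\xi$ the value of the best affine approximation of $v$ in $L^2(\tau_\xi)$.
We abbreviate
\[
 f_\tau(v,z)^2=\|v-z\|_\tau^2+J_\tau(z)^2,\qquad f_\tau(v)=f_\tau(v,\Pi v).
\]

\begin{lemma}\label{lem:Pi}
For $v\in L^2(Q)$ and $I\in\D_m$,
\[
 \sum_\tau f_\tau(v)^2\le c\|v\|^2,\qquad
 \sum_{\tau\cap I\neq\emptyset,\ c_*h_\tau\le2^{-m}}f_\tau(v)^2\le c\,E(v,I)^2 .
\]
\end{lemma}

\begin{proof}
By scaling, $\|\Pi v\|_\tau\le c\|v\|_{\omega_\tau}$, and
$J_\tau(z)\le c\|z\|_{\omega_\tau}$ for $z\in Y_h$. So the seminorm $f_\tau$
satisfies $f_\tau(v)\le c\|v\|_{\widetilde\omega_\tau}$. The patches have
bounded overlap, which gives the first estimate. In the second sum,
$\widetilde\omega_\tau\subset I^*$. This settles the case
$I^*\cap\Gamma_Y\ne\emptyset$. In the other case, $\Pi\pi=\pi$ on
$\omega_\tau$ for affine $\pi$, and $\tau$ has no facet on $\Sigma_0$. Hence
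$f_\tau(v)=f_\tau(v-\pi)\le c\|v-\pi\|_{\widetilde\omega_\tau}$, and we sum
over $\tau$.
\end{proof}

\section{Space-time finite element error estimates}\label{sec:fem}

\subsection{Shape regular meshes and variable regularization}

We compare $y_h$ directly with a finite element approximation of the target,
so the continuous optimality system is not needed. With a view to
Section~\ref{sec:adapt}, we include weights. For a nonnegative function $w$
on the vertices, let $w_\tau$ be its maximum over the vertices of $\tau$,
and let $\osc_\tau w$ be the difference between this maximum and the
minimum.

\begin{lemma}\label{lem:weighted}
Let $z_h\in Y_h$, $e_h=y_h-z_h$, and
$X_\tau^2=\|e_h\|_\tau^2+a_\tau(p_h,p_h)$. There is a constant $c_0\geq1$
such that, for every weight $w\ge0$,
\begin{equation}\label{weighted}
 \sum_\tau w_\tau X_\tau^2\le c_0\sum_\tau w_\tau f_\tau(y_d,z_h)^2
 +c_0\sum_\tau(\osc_\tau w)\,X_\tau^2 .
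\end{equation}
\end{lemma}

\begin{proof}
Adding the equations in \eqref{scheme}, we obtain
\[
 a(p_h,q)+b(e_h,q)-b(z,p_h)+\langle e_h,z\rangle
 =\langle y_d-z_h,z\rangle-b(z_h,q).
\]
Let $q\in P_h$ and $z\in Y_h$ have the nodal values $w(\xi)p_h(\xi)$ and
$w(\xi)e_h(\xi)$. On $\tau$ we then have $q=w_\tau p_h+q'$ and
$z=w_\tau e_h+z'$, where
\[
 \|q'\|_\tau\le c(\osc_\tau w)\|p_h\|_\tau,\qquad
 \|z'\|_\tau\le c(\osc_\tau w)\|e_h\|_\tau .
\]
In the contribution of $\tau$ to the left-hand side, the terms
$\pm w_\tau b_\tau(e_h,p_h)$ cancel. By \eqref{A} and \eqref{inv}, this
contribution is at least $(w_\tau-c\osc_\tau w)X_\tau^2$. By \eqref{A},
\eqref{jump} and $\osc_\tau w\le w_\tau$, the right-hand side is at most
$c\sum_\tau w_\tau f_\tau(y_d,z_h)X_\tau$. Young's inequality gives
\eqref{weighted}.
\end{proof}

For $v\in Y\cap H^2(Q)$, the Scott--Zhang interpolant $I_hv\in Y_h$
\cite{SZ} satisfies
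\begin{equation}\label{SZ}
 \|v-I_hv\|_\tau+h_\tau\|\nabla(v-I_hv)\|_\tau\le c\,h_\tau^2|v|_{H^2(\omega_\tau)} .
\end{equation}

\begin{theorem}\label{thm:apriori}
Let $\T$ be shape regular, and let $a$ satisfy \eqref{A}. For every
$y_d\in L^2(Q)$,
\begin{equation}\label{best}
 \|y_h-y_d\|^2+a(p_h,p_h)\le
 c\min_{z_h\in Y_h}\Big(\|y_d-z_h\|^2+\sum_\tau J_\tau(z_h)^2\Big).
\end{equation}
If $y_d\in Y\cap H^2(Q)$, then
\begin{equation}\label{H2}
 \|y_h-y_d\|^2+a(p_h,p_h)\le c\sum_\tau\Big(h_\tau^4|y_d|_{H^2(\tau)}^2
 +h_\tau^3\|\partial_ty_d\|_{\tau\cap\Sigma_0}^2\Big).
\end{equation}
Moreover, $\|y_h-y_d\|\le Ch^{3/2}$ for {\rm(T2)}, and
$\|y_h-y_d\|\le Ch^{1/2}$ for {\rm(T3)}.
\end{theorem}

\begin{proof}
The bound \eqref{best} follows from Lemma~\ref{lem:weighted} with $w=1$ and
the triangle inequality.

For \eqref{H2}, take $z_h=I_hy_d$. The gradient of $y_d$ has no jumps, and
it equals $(0,\partial_ty_d)$ on $\Sigma_0$. The trace inequality and
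\eqref{SZ} give
\[
 h_\tau^3\|\nabla(y_d-z_h)\|_{\partial\tau}^2
 \le c\,h_\tau^2\|\nabla(y_d-z_h)\|_\tau^2+c\,h_\tau^4|y_d|_{H^2(\tau)}^2
 \le c\,h_\tau^4|y_d|_{H^2(\omega_\tau)}^2 .
\]
Summing over $\tau$ and inserting into \eqref{best} proves \eqref{H2}.

Finally, take $z_h=\Pi y_d$. By Lemma~\ref{lem:Pi}, the right-hand side of
\eqref{best} is at most $c\|y_d\|^2$, and at most $cE_m(y_d)^2$ whenever
$c_*h\le2^{-m}$. The last claims follow from Lemma~\ref{lem:cubes}(iii).
\end{proof}

\subsection{Sharpness on quasi-uniform meshes}

The second term in \eqref{H2} cannot be omitted. In this subsection, the
constants also depend on the quasi-uniformity of the mesh.

\begin{theorem}\label{thm:sharp}
Let $\T$ be quasi-uniform, and use one of the forms \eqref{forms} with a
constant parameter $0<\varrho\le h^4$. Let $y_d\in Y\cap H^2(Q)$ and
$g=\partial_ty_d|_{\Sigma_0}$. Then
\begin{equation}\label{upper}
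 \|y_h-y_d\|\le c\big(h^2|y_d|_{H^2(Q)}+\varrho\,h^{-5/2}\|g\|_{\Sigma_0}\big).
\end{equation}
If $g\ne0$, there is an $h_0=h_0(y_d)>0$ such that
\begin{equation}\label{lower}
 \|y_h-y_d\|\ge c\,\varrho\,h^{-5/2}\|g\|_{\Sigma_0}\qquad\text{for }h\le h_0 .
\end{equation}
Thus, for $g\ne0$, the order is exactly $3/2$ when $\varrho=h^4$, and the
error is $O(h^2)$ if and only if $\varrho=O(h^{9/2})$.
\end{theorem}

\begin{proof}
Let $a$ denote the form with the parameter $h^4$, and let $\|\cdot\|_a$ be
its norm, which is equivalent to $h^{-2}\|\cdot\|$. The scheme then uses
$\kappa^{-1}a$ with $\kappa=\varrho h^{-4}\le1$. Define $W:Y\to P_h$ and
$G\in P_h$ by
\[
 a(Wv,q)=b(v,q),\qquad a(G,q)=\langle g,q\rangle_{\Sigma_0}
 \qquad\text{for all }q\in P_h .
\]
Then $p_h=-\kappa Wy_h$, and
\begin{equation}\label{schur}
 \langle y_d-y_h,z\rangle=\kappa\,a(Wy_h,Wz)\qquad\text{for all }z\in Y_h .
\end{equation}
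Inverse inequalities give $\|Wz\|_a\le c\|z\|$ on $Y_h$, and
$\|G\|_a\le ch^{3/2}\|g\|_{\Sigma_0}$.

Suppose that $v\in Y\cap H^2(Q)$ has the initial velocity $g$. By
\eqref{green},
\[
 a(WI_hv-G,q)=\langle\Box v,q\rangle+b(I_hv-v,q).
\]
Therefore \eqref{SZ} and the inverse inequality imply
\begin{equation}\label{WG}
 \|WI_hv-G\|_a\le c\,h^2|v|_{H^2(Q)} .
\end{equation}
Testing \eqref{schur} with $e_h=y_h-I_hy_d$, we get
\[
 \|e_h\|^2+\kappa\|We_h\|_a^2
 =\langle y_d-I_hy_d,e_h\rangle-\kappa\,a(WI_hy_d,We_h).
\]
Hence $\|e_h\|\le\|y_d-I_hy_d\|+c\kappa\|WI_hy_d\|_a$. Together with
\eqref{SZ} and \eqref{WG}, this proves \eqref{upper}.

Now let $g\ne0$. Let $g_h$ be the $L^2(\Sigma_0)$ projection of $g$ onto the
traces of $P_h$. By density, $\|g_h\|_{\Sigma_0}\ge\|g\|_{\Sigma_0}/2$ for
small $h$. The extension $q\in P_h$ of $g_h$ by zero nodal values satisfies
$\|q\|_a\le ch^{-3/2}\|g_h\|_{\Sigma_0}$ and $a(G,q)=\|g_h\|_{\Sigma_0}^2$.
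Consequently,
\begin{equation}\label{Glow}
 \|G\|_a\ge c\,h^{3/2}\|g\|_{\Sigma_0}.
\end{equation}

Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on
$[1,\infty)$. Put $v=\chi(t/\delta)y_d$ with $\delta=Kh$ and $K\ge1$. The
map $t\mapsto\nabla y_d(\cdot,t)$ is continuous into $L^2(\Omega)^n$, and
its value at $t=0$ is $(0,g)$. For small $\delta$ and
$Q_\delta=\Omega\times(0,\delta)$, it follows that
\[
 \|\nabla y_d\|_{Q_\delta}\le2\delta^{1/2}\|g\|_{\Sigma_0},\qquad
 \|y_d\|_{Q_\delta}\le2\delta^{3/2}\|g\|_{\Sigma_0} .
\]
For small $\delta$ we also have
$|y_d|_{H^2(Q)}\le\delta^{-1/2}\|g\|_{\Sigma_0}$. The product rule and
\eqref{SZ} now give
\[
 |v|_{H^2(Q)}\le c\,\delta^{-1/2}\|g\|_{\Sigma_0},\qquad
 \|I_hv\|\le c\,\delta^{3/2}\|g\|_{\Sigma_0},
\]
with $c$ independent of $K$. By \eqref{WG} and \eqref{Glow}, we have
$\|WI_hv-G\|_a\le cK^{-1/2}\|G\|_a$. We fix $K$ so that this is at most
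$\|G\|_a/4$, and distinguish two cases.

If $\|Wy_h-G\|_a\le\|G\|_a/4$, then $a(Wy_h,WI_hv)\ge\frac7{16}\|G\|_a^2$.
So \eqref{schur} with $z=I_hv$ gives
\[
 \|y_h-y_d\|\ge\frac{7\kappa\|G\|_a^2}{16\|I_hv\|}
 \ge c\,\kappa h^{3/2}\|g\|_{\Sigma_0},
\]
which is \eqref{lower}. In the other case,
\[
 \tfrac14\|G\|_a\le\|W(y_h-I_hy_d)\|_a+\|WI_hy_d-G\|_a
 \le c\|y_h-y_d\|+c\,h^2|y_d|_{H^2(Q)} .
\]
For small $h$, \eqref{lower} follows from \eqref{Glow} and $\kappa\le1$.
\end{proof}

\begin{remark}
The target $\sin(\pi x)\sin(\pi t)$ from the appendix of \cite{LLSY} has
$g\ne0$. Hence it does not satisfy \eqref{old} as $h\to0$. The cause is the
boundary term in \eqref{green}. For the same reason, the bound
$\|y_\varrho-y_d\|\le\sqrt\varrho\,\|\Box y_d\|$ for the exact optimal state
in \cite[Lemma~1]{LLSY} needs the assumption $g=0$.
\end{remark}

\section{Adaptive refinement}\label{sec:adapt}

Let $\T_0$ be an initial mesh that satisfies the matching condition of
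\cite{Ste}. Let $\mathbb T$ be the set of its conforming refinements by the
bisection rule used there, and let $\mathbb F$ be the set of all simplices
that arise from $\T_0$ by repeated bisection, including those of $\T_0$. We
use three known facts.
\begin{itemize}
\item[(R1)] The simplices in $\mathbb F$ are uniformly shape regular, and
each bisection halves the volume \cite{Ste}.
\item[(R2)] If $\T_{j+1}$ is the coarsest mesh in $\mathbb T$ that refines
$\T_j$ and bisects all elements of $\M_j\subset\T_j$, then
$\#\T_\ell\le\#\T_0+c\sum_{j<\ell}\#\M_j$; see \cite{BDD} and
\cite[Theorem~6.1]{Ste}.
\item[(R3)] Any $\T,\T'\in\mathbb T$ have a common refinement in $\mathbb T$
with at most $\#\T+\#\T'$ elements \cite[Lemma~3.7]{CKNS}.
\end{itemize}
By (R1), the simplices in $\mathbb F$ with $H/2<h_\tau\le H$ have bounded
overlap. So a comparison of volumes gives a fourth fact.
\begin{itemize}
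\item[(R4)] For $\lambda\ge1$, at most $c\lambda^n$ simplices
$\tau\in\mathbb F$ with $H/2<h_\tau\le H$ meet a given set of diameter at
most $\lambda H$.
\end{itemize}

We treat two choices of the form and the indicators:
\begin{itemize}
\item[(A)] the lumped form with $\varrho_\tau=h_\tau^4$, and
$\eta_\tau=\|y_h-y_d\|_\tau$;
\item[(B)] any form satisfying \eqref{A}, and
$\eta_\tau^2=\|y_h-y_d\|_\tau^2+a_\tau(p_h,p_h)$.
\end{itemize}
Choice (A) is the one used in the computations of \cite{LLSY}. Fix
$\theta\in(0,1]$. For $\ell=0,1,\dots$, the \emph{adaptive method} solves
\eqref{scheme} on $\T_\ell$, with state $y_\ell$, and computes
$\mu_\ell=\max_\tau\eta_\tau$. It stops if $\mu_\ell=0$, since then
$y_\ell=y_d$. Otherwise it marks any nonempty set
\[
 \M_\ell\subset\{\tau\in\T_\ell:\eta_\tau\ge\theta\mu_\ell\}
\]
and forms $\T_{\ell+1}$ as in (R2). We write $N_\ell=\#\T_\ell$.

\subsection{Location of the marked elements}

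A single indicator depends on the target in all of $Q$. The next lemma shows
that an almost maximal indicator is nevertheless caused by the target on a
cube of comparable size. The farther away this cube is, the larger its local
error must be.

\begin{lemma}\label{lem:key}
Let $\T\in\mathbb T$, assume {\rm(A)} or {\rm(B)}, and put
$\mu=\max_\tau\eta_\tau$.
\begin{itemize}
\item[(i)] For all $m\ge0$,
$\|y_h-y_d\|^2\le c\,\big(2^{mn}\mu^2+E_m(y_d)^2\big)$.
\item[(ii)] There are constants $K_*,c_1>0$ with the following property. If
$\eta_{\tau_0}\ge\theta\mu>0$ and $2^{-m-1}<K_*h_{\tau_0}\le2^{-m}$ for some
$m\ge0$, then there are $I\in\D_m$ and an integer $k\ge0$ with
\[
 \dist(\tau_0,I)\le c\,(k+1)2^{-m},\qquad E(y_d,I)\ge c_12^k\mu .
\]
\end{itemize}
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:weighted} with $z_h=\Pi y_d$. Write
$f_\tau=f_\tau(y_d)$ and
$\widetilde f_\tau^{\,2}=\sum_{\tau'\subset\omega_\tau}f_{\tau'}^2$.

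\emph{Step 1: comparison of $X_\tau$ and $\eta_\tau$.} We claim that
\begin{equation}\label{Xeta}
 \eta_\tau^2\le2X_\tau^2+2f_\tau^2,\qquad
 X_\tau^2\le c\,(\mu^2+\widetilde f_\tau^{\,2}).
\end{equation}
The first bound, and the second in case (B), follow from the triangle
inequality. In case (A) we have $\|e_h\|_{\tau'}\le\mu+f_{\tau'}$ for every
$\tau'$, and it remains to estimate $p_h$. Let $\psi$ be the hat function of
a vertex $\xi\notin\Gamma_P$ of $\tau$. Since $a$ is diagonal,
\[
 a(\psi,\psi)p_h(\xi)=-b(e_h,\psi)-b(z_h,\psi).
\]
By \eqref{A}, \eqref{inv} and \eqref{jump},
\[
 h_\tau^{n/2-2}|p_h(\xi)|\le c\sum_{\tau'\ni\xi}
 \big(\|e_h\|_{\tau'}+J_{\tau'}(z_h)\big)\le c\,(\mu+\widetilde f_\tau).
\]
This bounds $a_\tau(p_h,p_h)$ and proves \eqref{Xeta}.

\emph{Step 2: cutting off the coarse elements.} For $R>0$, let $V_R$ be the
set of vertices that belong to no element with $h_\tau>R$. An element with a
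vertex in $V_R$ has $h_\tau\le R$. An element with a vertex outside $V_R$
has $h_\tau>R/\gamma$. Let $\mathcal B_R$ be the set of elements that have
vertices of both kinds.

Suppose that $w$ vanishes outside $V_R$, and that
\begin{equation}\label{slow}
 \osc_\tau w\le w_\tau/(2c_0)\quad
 \text{whenever all vertices of $\tau$ lie in }V_R .
\end{equation}
For these elements, the last term in \eqref{weighted} is absorbed by the
left-hand side. On $\mathcal B_R$ we use $\osc_\tau w\le w_\tau$ and the
second bound in \eqref{Xeta}. On all other elements $w=0$. With the first
bound in \eqref{Xeta}, we arrive at
\begin{equation}\label{cut}
 \sum_\tau w_\tau\eta_\tau^2\le c\,\mu^2\sum_{\tau\in\mathcal B_R}w_\tau
 +c\sum_{h_\tau\le R}w_\tau\widetilde f_\tau^{\,2},
\end{equation}
where $c$ does not depend on $R$ or $w$.

\emph{Step 3: proof of} (i). Take $R=2^{-m}/(c_*\gamma)$ and $w=1$ on $V_R$.
The elements in $\mathcal B_R$ and those with $w_\tau=0$ satisfy
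$h_\tau>R/\gamma$, so there are at most $c2^{mn}$ of them. The last sum in
\eqref{cut} only involves $f_{\tau'}$ with $c_*h_{\tau'}\le2^{-m}$. By
Lemma~\ref{lem:Pi}, it is at most $cE_m(y_d)^2$. This proves (i).

\emph{Step 4: proof of} (ii). Let $R=Kh_{\tau_0}$, where $K\ge\gamma$ is
fixed below, and let $K_*=c_*\gamma K$. Then $c_*\gamma R\le2^{-m}$. Choose a
vertex $\xi_0$ of $\tau_0$; it belongs to $V_R$. Let $\delta(\xi)$ be the
least number of mesh edges in a path from $\xi_0$ to the vertex $\xi$. With
$\alpha=1/(2c_0(1+c_\T))$, define
\[
 w(\xi)=\exp\big(-\alpha\delta(\xi)-\alpha|\xi-\xi_0|/R\big)
 \quad\text{for }\xi\in V_R,
\]
and $w=0$ elsewhere. On an element with $h_\tau\le R$, the exponent varies
by at most $\alpha(1+c_\T)$. Hence \eqref{slow} holds. Also $w_{\tau_0}=1$.

By induction on $\delta(\xi)$, every element containing $\xi$ has
$h_\tau\le\gamma^{\delta(\xi)+1}h_{\tau_0}$. Thus the vertices of elements in
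$\mathcal B_R$ satisfy $\delta(\xi)>\log_\gamma K-2$. These elements have
volume at least $(R/\gamma)^n$ and diameter at most $c_\T R$. It follows that
\[
 \sum_{\tau\in\mathcal B_R}w_\tau
 \le c\,K^{-\alpha/\ln\gamma}R^{-n}\int_{\mathbb R^n}
 e^{-\alpha|\xi-\xi_0|/R}\,d\xi\le c\,K^{-\alpha/\ln\gamma},
\]
with $c$ independent of $K$. We fix $K$ so large that the first term on the
right of \eqref{cut} is at most $\theta^2\mu^2/2$.

In the second term, $f_{\tau'}^2$ occurs only if $h_{\tau'}\le\gamma R$, and
its total weight is at most $c\exp(-\alpha\dist(\xi_0,\tau')/R)$. Assign
$\tau'$ to a cube $I\in\D_m$ that contains the point of $\tau'$ nearest to
$\xi_0$. Put $r_I=2^m\dist(\xi_0,I)$. Then $r_I\le\dist(\xi_0,\tau')/R$,
because $R\le2^{-m}$. Lemma~\ref{lem:Pi} and $\eta_{\tau_0}\ge\theta\mu$ give
\[
 \tfrac12\theta^2\mu^2\le c\sum_{I\in\D_m}e^{-\alpha r_I}E(y_d,I)^2 .
\]
Since $\sum_{I\in\D_m}e^{-\alpha r_I/2}\le c$, at least one cube satisfies
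$E(y_d,I)\ge c_1e^{\alpha r_I/4}\mu$, for a suitable $c_1>0$. The claim
follows with $k=\lfloor\alpha r_I/4\rfloor$.
\end{proof}

\begin{theorem}\label{thm:count}
Assume {\rm(A)} or {\rm(B)}, and let $\theta\in(0,1]$. For every
$y_d\in L^2(Q)$ and $\eps>0$,
\begin{equation}\label{count}
 \sum_{\ell:\ \mu_\ell\ge\eps}\#\M_\ell\le
 c+c\sum_{k\ge0}(k+1)^n\Lambda(y_d,c_12^k\eps)<\infty .
\end{equation}
The adaptive method either stops with $y_\ell=y_d$, or
$\|y_\ell-y_d\|\to0$.
\end{theorem}

\begin{proof}
A marked element is bisected, so each $\tau\in\mathbb F$ is marked at most
once. The number of $\tau\in\mathbb F$ with $K_*h_\tau>1$ is bounded by a
constant. To every other element that is marked in a step with
$\mu_\ell\ge\eps$, Lemma~\ref{lem:key}(ii) assigns a pair $(I,k)$ with
$E(y_d,I)\ge c_12^k\eps$. By (R4), a given pair is assigned to at most
$c(k+1)^n$ elements. This proves the inequality in \eqref{count}. The sum
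has finitely many nonzero terms, and these are finite by
Lemma~\ref{lem:cubes}(ii).

If the method does not stop, then $\M_\ell\ne\emptyset$ for all $\ell$, and
\eqref{count} implies $\mu_\ell\to0$. By Lemma~\ref{lem:key}(i),
$\limsup_\ell\|y_\ell-y_d\|\le cE_m(y_d)$ for every $m$. The right-hand side
tends to zero as $m\to\infty$.
\end{proof}

\subsection{Convergence rates}

As a benchmark we take the best approximation error
\[
 \sigma_N(y_d)=\min_{\T\in\mathbb T,\ \#\T\le N}\ \min_{z\in Y(\T)}\|y_d-z\|,
 \qquad N\ge\#\T_0 .
\]
It involves neither the wave operator nor the control cost. No method with
states in these spaces can have a smaller error.

\begin{lemma}\label{lem:class}
Let $y_d\in L^2(Q)$ satisfy $\sigma_N(y_d)=O(N^{-s})$ with $0<s<3/(2d)$.
Then there are functions $v_L\in L^2(Q)$, $L=0,1,\dots$, with
\begin{equation}\label{vL}
 \|y_d-v_L\|\le C2^{-Ls},\qquad \Lambda(v_L,2^{-L/\nu})\le C2^L .
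\end{equation}
If in addition $y_d\in L^r(Q)$ for some $r>2$, then
\begin{equation}\label{Lamlog}
 \Lambda(y_d,\eps)\le C\eps^{-\nu}\lambda(\eps)^{\nu/2},\qquad
 \lambda(\eps):=\ln(3+1/\eps).
\end{equation}
\end{lemma}

\begin{proof}
Put $\nu_0=2d/(d+3)$, the exponent associated with the rate $3/(2d)$. We
first show that every $v\in Y(\mathcal S)$, with $\mathcal S\in\mathbb T$
and $\#\mathcal S=N$, satisfies
\begin{equation}\label{FEcount}
 \Lambda(v,\eps)\le cN+cN^{1-\nu_0/2}\big(\|v\|/\eps\big)^{\nu_0}.
\end{equation}

Consider first the cubes $I\in\D_m$, $m\geq0$, for which $I^*$ meets some
$\tau\in\mathcal S$ with $h_\tau\le2^{-m}$. Only boundedly many cubes have a
side larger than $\min_{\tau'\in\T_0}h_{\tau'}$. For the others, $\tau$ or
one of its ancestors is a simplex $\widehat\tau$ with
$2^{-m-1}<h_{\widehat\tau}\le2^{-m}$. This simplex determines $m$, and it
meets $I^*$ for boundedly many $I\in\D_m$. The elements of $\mathcal S$ and
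their ancestors number at most $2N$. So there are at most $cN$ such cubes.

Let $I\in\D_m$ be any other cube with $E(v,I)\ge\eps$. By \eqref{lip} and
the inverse inequality, $I^*$ meets an element $\tau\in\mathcal S$ with
\[
 1<2^mh_\tau\le\big(c\|v\|_\tau/\eps\big)^{2/(n+2)} .
\]
Moreover, $I^*$ meets $\partial\tau$, since otherwise $E(v,I)=0$. For given
$\tau$ and $m$, there are at most $c(2^mh_\tau)^d$ such cubes. Summation
over $m$ gives at most $c(\|v\|_\tau/\eps)^{\nu_0}$ cubes for each $\tau$.
H\"older's inequality now proves \eqref{FEcount}.

By the assumption and (R3), there are nested meshes
$\mathcal S_j\in\mathbb T$ with $\#\mathcal S_j\le c2^j$, and
$v_j\in Y(\mathcal S_j)$ with $\|y_d-v_j\|\le C2^{-js}$. Set $v_{-1}=0$.
Then $v_j-v_{j-1}\in Y(\mathcal S_j)$ has norm at most $C2^{-js}$. Since
$s<3/(2d)$, the number $\beta=1-\nu_0/\nu$ is positive. Put
\[
 \eps_j=c'\,2^{-L/\nu}2^{-\beta(L-j)/(2\nu_0)},\qquad
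 c'=1-2^{-\beta/(2\nu_0)},
\]
so that $\sum_{j=0}^L\eps_j<2^{-L/\nu}$. If $E(v_L,I)\ge2^{-L/\nu}$, then
$E(v_j-v_{j-1},I)\ge\eps_j$ for some $j\le L$. Using \eqref{FEcount} and
$1-\nu_0/2-s\nu_0=\beta$, we find
\[
 \Lambda(v_L,2^{-L/\nu})\le C\sum_{j=0}^L
 \Big(2^j+2^{\beta j}\,2^{(1-\beta)L}\,2^{\beta(L-j)/2}\Big)\le C2^L .
\]
This proves \eqref{vL}.

It suffices to show \eqref{Lamlog} for $\eps\le1$. For $I\in\D_m$,
H\"older's inequality gives $E(y_d,I)\le C2^{-mn(1/2-1/r)}$. Hence at most
$C\lambda(\eps)$ levels $m$ contribute to $\Lambda(y_d,\eps)$. Let $L$ be
the smallest integer with $2^L\ge(4\lambda(\eps)\eps^{-2})^{\nu/2}$. Then
$\eps/2\ge2^{-L/\nu}$. On each level, at most $c\eps^{-2}\|y_d-v_L\|^2$
cubes satisfy $E(y_d-v_L,I)\ge\eps/2$. Therefore
\[
 \Lambda(y_d,\eps)\le\Lambda(v_L,\eps/2)+C\lambda(\eps)\eps^{-2}2^{-2Ls}\le C2^L,
\]
which is \eqref{Lamlog}.
\end{proof}

\begin{theorem}\label{thm:rates}
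Assume {\rm(A)} or {\rm(B)}, and let $\theta\in(0,1]$. For every mesh
$\T_\ell$, $\ell\ge1$, generated by the adaptive method,
\[
 \min_{j<\ell}\|y_j-y_d\|\le C
 \begin{cases}
 N_\ell^{-2/(d+1)}&\text{for {\rm(T1)} and {\rm(T2)},}\\
 N_\ell^{-1/(2d)}&\text{for {\rm(T3)}.}
 \end{cases}
\]
If $y_d\in L^r(Q)$ for some $r>2$, and $\sigma_N(y_d)=O(N^{-s})$ with
$0<s<3/(2d)$, then
\[
 \min_{j<\ell}\|y_j-y_d\|\le C\,N_\ell^{-s}(\ln N_\ell)^{1/2}.
\]
\end{theorem}

\begin{proof}
In all cases $\Lambda(y_d,\eps)\le C\eps^{-\nu}\lambda(\eps)^{\beta\nu}$
for $\eps>0$, where $\nu$ belongs to the asserted rate $s$. Here $\beta=0$
for (T1)--(T3) by Lemma~\ref{lem:cubes}, and $\beta=1/2$ in the last case by
Lemma~\ref{lem:class}.

Take $\eps=\min_{j<\ell}\mu_j>0$. By \eqref{best} with $z_h=0$, we have
$\eps\le c\|y_d\|$. So (R2) and \eqref{count} yield
$N_\ell\le C\eps^{-\nu}\lambda(\eps)^{\beta\nu}$. Either
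$\eps\le N_\ell^{-1/\nu}$, or $\lambda(\eps)\le C\ln N_\ell$. In both cases,
\[
 \eps\le CN_\ell^{-1/\nu}(\ln N_\ell)^\beta .
\]
For an index $j<\ell$ with $\mu_j=\eps$, we conclude that
\[
 \|y_j-y_d\|\le N_j^{1/2}\mu_j\le N_\ell^{1/2}\eps
 \le CN_\ell^{-s}(\ln N_\ell)^\beta .\qedhere
\]
\end{proof}

The error $\|y_\ell-y_d\|$ is computable, so the method can be stopped as
soon as it falls below a tolerance $\mathrm{tol}\leq1$. For (T1)--(T3),
Theorem~\ref{thm:rates} says that the final mesh then has
$O(\mathrm{tol}^{-1/s})$ elements, with $s$ as in Lemma~\ref{lem:cubes}. In
particular, adaptivity removes the loss of order found in
Theorem~\ref{thm:sharp}, while keeping $\varrho_\tau=h_\tau^4$.

\begin{remark}
Tables~6 and~8 of \cite{LLSY} report adaptive runs for a discontinuous
target. Between the meshes with about $2\cdot10^4$ vertices and the finest
ones, the errors decay with the exponents $0.25$ for $d=2$ and $0.16$ for
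$d=3$. Theorem~\ref{thm:rates} gives $1/4$ and $1/6$. For uniform
refinement, Theorem~\ref{thm:apriori} gives $1/6$ and $1/8$.
\end{remark}

\section{Solvers}\label{sec:solvers}

Let $a$ be the lumped form with $\varrho_\tau=h_\tau^4$. Denote by $A_h$ and
$B_h$ the matrices of $a$ and $b$, by $M_h$ the mass matrix of $Y_h$, and by
$D_h$ its lumped version. Eliminating $p_h$ from \eqref{scheme} leaves a
system with the matrix $S_h=M_h+B_h^\top A_h^{-1}B_h$. As in
\cite[Theorem~3]{LLSY}, \eqref{A} and \eqref{inv} imply
\[
 (n+2)^{-1}D_h\le M_h\le S_h\le cM_h\le cD_h .
\]
Thus $k$ steps of the conjugate gradient method preconditioned by $D_h$
(PCG) reduce the algebraic error in $L^2(Q)$ by a factor $cq_0^k$, with a
mesh-independent $q_0<1$. Each step costs $O(\#\T)$ operations.

\begin{remark}
The adaptive method (A) does not need exact solves. Let $\widetilde y$ be an
iterate with the residual $\mathbf r$, the indicators $\widetilde\eta_\tau$,
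and their maximum $\widetilde\mu$. Then
\[
 \|\widetilde y-y_h\|\le\zeta:=\big((n+2)\,\mathbf r^\top D_h^{-1}\mathbf r\big)^{1/2}.
\]
Stop PCG when $\zeta\le\theta\widetilde\mu/4$, and mark elements with
$\widetilde\eta_\tau\ge\theta\widetilde\mu$. Then
$\frac34\widetilde\mu\le\mu\le\frac54\widetilde\mu$, and marked elements
satisfy $\eta_\tau\ge\frac34\theta\widetilde\mu\ge\frac35\theta\mu$. Also
$\zeta\le\mu/3$, so $\|\widetilde y-y_d\|\le\frac43\|y_h-y_d\|$. Hence the
convergence in Theorem~\ref{thm:count} and the rates in
Theorem~\ref{thm:rates} carry over to the iterates.
\end{remark}

Finally, we combine meshes obtained by thresholding with the nested
iteration argument of \cite[Section~3]{LLSYlump}.

\begin{theorem}\label{thm:solver}
Let $y_d$ be of type {\rm(T1)}, {\rm(T2)} or {\rm(T3)}, with $s$ as in
Lemma~\ref{lem:cubes}. Alternatively, let $y_d\in L^2(Q)$ and
$\sigma_N(y_d)=O(N^{-s})$ with $0<s<3/(2d)$. Then there are nested meshes
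$\T^{(L)}\in\mathbb T$ whose discrete states $y^{(L)}$ satisfy
\[
 \#\T^{(L)}\le C2^L,\qquad \|y^{(L)}-y_d\|\le C2^{-Ls}.
\]
Nested iteration with a fixed, sufficiently large number of PCG steps per
mesh gives iterates with the same error bound. Up to level $L$ it takes
$O(2^L)$ operations, not counting mesh generation and the integration of
$y_d$.
\end{theorem}

\begin{proof}
Functions $v_L$ with \eqref{vL} exist in all cases. For (T1)--(T3) we take
$v_L=y_d$. To each $\tau\in\mathbb F$ with $2^{-m-1}<c_*h_\tau\le2^{-m}$,
$m\ge0$, assign a cube $I_\tau\in\D_m$ that meets $\tau$. By (R4), each cube
is assigned to boundedly many $\tau$.

Put $\T^{(-1)}=\T_0$. Starting from $\T^{(L-1)}$, mark all elements with
$c_*h_\tau>1$ or $E(v_L,I_\tau)\ge2^{-L/\nu}$, refine, and repeat until no
element is marked. By \eqref{vL}, at most $C2^L$ elements are marked in this
process. Call the resulting mesh $\T^{(L)}$. Then $\#\T^{(L)}\le C2^L$ by
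(R2). On this mesh, \eqref{best} and Lemma~\ref{lem:Pi} give
\[
 \|y^{(L)}-y_d\|^2\le c\|y_d-v_L\|^2+c\sum_\tau E(v_L,I_\tau)^2
 \le C2^{-2Ls}+C2^L2^{-2L/\nu}\le C2^{-2Ls}.
\]

Choose $k$ with $cq_0^k\le2^{-s-1}$. On level $L$, perform $k$ PCG steps
starting from the last iterate of level $L-1$, or from zero if $L=0$. The
algebraic errors $\zeta_L$ satisfy
\[
 \zeta_L\le2^{-s-1}\big(\zeta_{L-1}+\|y^{(L-1)}-y^{(L)}\|\big),
\]
and hence $2^{Ls}\zeta_L\le\frac12\,2^{(L-1)s}\zeta_{L-1}+C$. By induction,
$\zeta_L\le C2^{-Ls}$. The work is bounded by $C\sum_{j\le L}2^j$.
\end{proof}

For (T1)--(T3), these meshes are computed from the local errors of $y_d$
alone. For general targets, the theorem asserts their existence. It shows
that, for $0<s<3/(2d)$, the scheme \eqref{scheme} attains the rate $N^{-s}$
on some sequence of bisection meshes with at most $N$ elements if and only
if best $L^2$ approximation does.

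\section{Conclusion and outlook}\label{sec:concl}

The error analysis of the $L^2$-regularized space-time method needs neither
assumptions on the continuous optimality system nor quasi-uniform meshes.
For targets in $Y\cap H^2(Q)$ and $\varrho=h^4$, the initial velocity
decides between the orders $2$ and $3/2$ on quasi-uniform meshes. The
adaptive mass-lumped method with maximum marking reaches the rate
$N^{-2/(d+1)}$ in both cases, and it also has a guaranteed rate for
piecewise smooth targets with jumps.

Several questions remain open. We do not know whether the logarithm in
Theorem~\ref{thm:rates} is needed, or whether the minimum over the iterates
can be dropped. For the consistent form, our proof requires the cost term in
the indicator. We have not bounded the number of adaptive steps, so the
linear cost in Theorem~\ref{thm:solver} is not claimed for maximum marking.
The energy regularization is not covered, because its form $a$ does not
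satisfy \eqref{A}. Finally, as in \cite{LLSY}, all estimates concern the
finite element state. Estimates for the exact solution of \eqref{wave}
driven by the computed control would be a natural next step.

\begin{thebibliography}{99}
\bibitem{BV} I.~Babu\v ska and M.~Vogelius. Feedback and adaptive finite
element solution of one-dimensional boundary value problems.
\emph{Numer. Math.}, 44:75--102, 1984.
\bibitem{BY} R.~E. Bank and H.~Yserentant. On the $H^1$-stability of the
$L_2$-projection onto finite element spaces. \emph{Numer. Math.},
126:361--381, 2014.
\bibitem{BDD} P.~Binev, W.~Dahmen, and R.~DeVore. Adaptive finite element
methods with convergence rates. \emph{Numer. Math.}, 97:219--268, 2004.
\bibitem{BDDP} P.~Binev, W.~Dahmen, R.~DeVore, and P.~Petrushev.
Approximation classes for adaptive methods. \emph{Serdica Math. J.},
28:391--416, 2002.
\bibitem{BS} M.~\v S. Birman and M.~Z. Solomjak. Piecewise-polynomial
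approximations of functions of the classes $W_p^\alpha$.
\emph{Math. USSR-Sb.}, 2:295--317, 1967.
\bibitem{CKNS} J.~M. Casc\'on, C.~Kreuzer, R.~H. Nochetto, and
K.~G. Siebert. Quasi-optimal convergence rate for an adaptive finite element
method. \emph{SIAM J. Numer. Anal.}, 46:2524--2550, 2008.
\bibitem{CT} M.~Crouzeix and V.~Thom\'ee. The stability in $L_p$ and $W_p^1$
of the $L_2$-projection onto finite element function spaces.
\emph{Math. Comp.}, 48:521--532, 1987.
\bibitem{DS} A.~Demlow and R.~Stevenson. Convergence and quasi-optimality of
an adaptive finite element method for controlling $L_2$ errors.
\emph{Numer. Math.}, 117:185--218, 2011.
\bibitem{DKS} L.~Diening, C.~Kreuzer, and R.~Stevenson. Instance optimality
of the adaptive maximum strategy. \emph{Found. Comput. Math.}, 16:33--68,
2016.
\bibitem{LLSY23} U.~Langer, R.~L\"oscher, O.~Steinbach, and H.~Yang. Robust
finite element discretization and solvers for distributed elliptic optimal
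control problems. \emph{Comput. Methods Appl. Math.}, 23:989--1005, 2023.
\bibitem{LLSYlump} U.~Langer, R.~L\"oscher, O.~Steinbach, and H.~Yang.
Mass-lumping discretization and solvers for distributed elliptic optimal
control problems. arXiv:2304.14664, 2023.
\bibitem{LLSYvar} U.~Langer, R.~L\"oscher, O.~Steinbach, and H.~Yang. An
adaptive finite element method for distributed elliptic optimal control
problems with variable energy regularization. \emph{Comput. Math. Appl.},
160:1--14, 2024.
\bibitem{LLSY} U.~Langer, R.~L\"oscher, O.~Steinbach, and H.~Yang. Robust
finite element solvers for distributed hyperbolic optimal control problems.
arXiv:2404.03756, 2024. Statement and table numbers refer to this version.
\bibitem{LLSY25} U.~Langer, R.~L\"oscher, O.~Steinbach, and H.~Yang.
State-based nested iteration solution of optimal control problems with PDE
constraints. arXiv:2505.19062, 2025.
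\bibitem{Li} Y.~Li. Rate optimality of AFEM with maximum marking.
arXiv:2611.03387, 2026.
\bibitem{Lions} J.-L. Lions. \emph{Contr\^ole optimal de syst\`emes
gouvern\'es par des \'equations aux d\'eriv\'ees partielles}. Dunod, Paris,
1968.
\bibitem{LS} R.~L\"oscher and O.~Steinbach. Space-time finite element
methods for distributed optimal control of the wave equation.
\emph{SIAM J. Numer. Anal.}, 62:452--475, 2024.
\bibitem{MSV} P.~Morin, K.~G. Siebert, and A.~Veeser. A basic convergence
result for conforming adaptive finite elements. \emph{Math. Models Methods
Appl. Sci.}, 18:707--737, 2008.
\bibitem{NS} M.~Neum\"uller and O.~Steinbach. Regularization error estimates
for distributed control problems in energy spaces. \emph{Math. Methods Appl.
Sci.}, 44:4176--4191, 2021.
\bibitem{PP} J.~Power and T.~Pryer. Adaptive regularisation for
PDE-constrained optimal control. arXiv:2503.11386, 2025.
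\bibitem{SZ} L.~R. Scott and S.~Zhang. Finite element interpolation of
nonsmooth functions satisfying boundary conditions. \emph{Math. Comp.},
54:483--493, 1990.
\bibitem{Ste} R.~Stevenson. The completion of locally refined simplicial
partitions created by bisection. \emph{Math. Comp.}, 77:227--241, 2008.
\bibitem{Tro} F.~Tr\"oltzsch. \emph{Optimal Control of Partial Differential
Equations: Theory, Methods and Applications}. AMS, Providence, 2010.
\end{thebibliography}
\end{document}
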